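# How Many Modes Determine the Lyapunov Exponent of a Traceless Switched System?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the principal Lyapunov exponent of the switched system induced by a compact subset of $\mathfrak{sl}_n(\mathbb R)$ is at most a constant, depending only on $n$, times the largest exponent of its subsystems with $n$ modes. Subsystems with $n-1$ modes give no such bound. For $n=2$ the best constant is $\pi/2$. In general it is at least of order $n/\ln n$, and the number of modes needed to bring it down to $2$ is exponential in $n$.

**Keywords.** Switched systems, Lyapunov exponents, Helly-type theorems, Lie algebras

## 1 Introduction

Let $S\subset\mathfrak{sl}_n(\mathbb R)$, $n\ge2$, be a nonempty compact set. Its elements are the *modes* of the switched system
$$\dot y=A(t)y,\qquad y\in\mathbb R^n,\quad A(t)\in S,\tag{1.1}$$
where $A(\cdot)$ is measurable. If $X(t)$ denotes the fundamental matrix of (1.1), the principal Lyapunov exponent is
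$$\ell(S)=\sup_{A(\cdot)}\ \limsup_{t\to\infty}\frac1t\ln\|X(t)\|.\tag{1.2}$$
It is nonnegative, because $\det X(t)=1$.

Agrachev and Motta [2] study $\ell(A,B)=\ell(\{A,B\})$ for $A,B\in\mathfrak{sl}_2(\mathbb R)$, and they propose this case as a starting point for estimates of more general systems. We determine how far estimates by subsystems with few modes can go. Set
$$\ell_k(S)=\sup\{\ell(S')\mid S'\subset S,\ 1\le|S'|\le k\}.\tag{1.3}$$
Then $\ell_k(S)\le\ell(S)$. Let $R(n,k)$ be the least constant such that
$$\ell(S)\le R(n,k)\,\ell_k(S)\qquad\text{for all compact }S\subset\mathfrak{sl}_n(\mathbb R),$$
with $R(n,k)=\infty$ if there is none.

**Theorem 1.4 (Main Theorem).** *Let $n\ge2$ and $k\ge1$.*

1. *$R(n,k)$ is finite if and only if $k\ge n$.*
2. *$R(2,2)=\pi/2$.*
3. *$R(n,k)\ge\dfrac{n-2}{1+4\ln k}$, while $R(n,4^n)\le2$.*

By point 3, the number of modes needed to estimate $\ell$ within a factor $2$ lies between $e^{(n-4)/8}$ and $4^n$. The proof of point 1 uses compactness and gives no explicit bound on $R(n,n)$ for $n\ge3$. The trace condition is essential: subtracting a scalar matrix from the examples of Section 6 gives $\ell_k<0<\ell$ for any prescribed $k$.

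It is deduced from [1] in [2] that $\ell=\ell_1$ on all compact subsets of a matrix Lie algebra exactly when this algebra contains no copy of $\mathfrak{sl}_2(\mathbb R)$. For semisimple algebras, we obtain the corresponding statement for two modes.

**Corollary 1.5.** *Let $\mathfrak g\subset\mathfrak{sl}_n(\mathbb R)$ be a semisimple Lie algebra. There is a constant $C$ such that $\ell(S)\le C\ell_2(S)$ for all compact $S\subset\mathfrak g$ if and only if every noncompact simple ideal of $\mathfrak g$ is isomorphic to $\mathfrak{sl}_2(\mathbb R)$.*

The closest earlier result that we know is Bochi's inequality [8], given polynomial constants by Breuillard [10]. It estimates the joint spectral radius, up to a factor, by the spectral radii of short products. This is an *additive* error in the exponent, while ours is multiplicative. A related algebraic fact is that an irredundant generating set of the $n\times n$ matrix algebra has at most $2n-1$ elements, see [11], [7].

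In the plane there are exact stability criteria, see for instance [4] for pairs and [14] for compact sets, and the existence of a common quadratic Lyapunov function can be tested on triples [15]. In dimension four, the supremum in (1.2) need not be attained by a periodic control [13].

The main difficulty is that the modes may be arbitrarily large compared with $\ell(S)$ in every basis, with rotations on many different time scales. The $n$ modes have to be chosen for all these scales at once.

In Section 2 we pass from $\ell$ to linear inequalities. Section 3 bounds the length of chains of cones of invariant quadratic forms, and Section 4 uses this bound to select $n$ modes. Section 5 treats the plane. Section 6 contains the lower bounds and the proof of Corollary 1.5. The standard properties of $\ell$ that we need are collected in the Appendix.

## 2 Reduction to linear inequalities

Let $\mathrm{Sym}_n$ be the space of real symmetric $n\times n$ matrices with the Frobenius scalar product, and put
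$$L_AQ=AQ+QA^T,\qquad Q\in\mathrm{Sym}_n.$$
Under a change of basis $A\mapsto g^{-1}Ag$, both $Q$ and $L_AQ$ transform by the rule $Q\mapsto g^{-1}Qg^{-T}$.

The next lemma uses a classical device, the replacement of a convex body by its moments. Compare [12] for the ellipsoid of inertia and [5] for polynomial approximation of norms.

**Lemma 2.1.** *Let $\lambda>\ell(S)$ and let $p\ge1$ be an integer. There is a positive definite homogeneous polynomial $F$ of degree $2p$ such that*
$$\langle\nabla F(\xi),A^T\xi\rangle\le(n+2p)\lambda F(\xi),\qquad A\in S,\ \xi\in\mathbb R^n.\tag{2.2}$$
*Moreover, with $c_n=(n-1)(n+2)$, there is $Q>0$ such that*
$$-c_n\lambda Q\le L_AQ\le c_n\lambda Q,\qquad A\in S.\tag{2.3}$$

*Proof.* There is a norm whose unit ball $\Omega$ satisfies $e^{tA}\Omega\subset e^{\lambda t}\Omega$ for $A\in S$ and $t\ge0$ (see the Appendix). Put $F(\xi)=\int_\Omega\langle\xi,x\rangle^{2p}dx$. Since $e^{tA}$ preserves volume,
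$$F(e^{tA^T}\xi)=\int_{e^{tA}\Omega}\langle\xi,x\rangle^{2p}dx\le e^{(n+2p)\lambda t}F(\xi).$$
Differentiation at $t=0$ gives (2.2). For $p=1$ and $F(\xi)=\xi^TQ\xi$, it says that the eigenvalues of $Q^{-1/2}(L_AQ)Q^{-1/2}$ are at most $(n+2)\lambda$. Their sum is $2\operatorname{tr}A=0$, so (2.3) follows. ∎

**Proposition 2.4.** $R(n,4^n)\le2$.

*Proof.* Take $2p\in\{n,n+1\}$ and $\lambda>\ell_{4^n}(S)$. Forms of degree $2p$ with mean $1$ on the unit sphere make up an affine space of dimension $\binom{n+2p-1}{2p}-1<4^n$. For each $A$, the positive definite solutions of (2.2) form a convex subset of this space. By Lemma 2.1, any $4^n$ of these subsets intersect.

Helly's theorem therefore gives a common solution for every finite $S'\subset S$. It is a Lyapunov function for the transposed system, so $\ell(S')\le(n+2p)\lambda/(2p)\le2\lambda$. By Lemma A.3, $\ell(S)\le2\lambda$. ∎

With $p=1$, this argument needs $n(n+1)/2$ modes. To reach $n$, we study the equation $L_AQ=0$.

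## 3 General properties of fixed cones

**Definition 3.1.** The *fixed cone* of a set $\mathfrak a\subset\mathfrak{gl}_n(\mathbb R)$, possibly empty, is
$$\mathcal K(\mathfrak a)=\{Q\in\mathrm{Sym}_n\mid Q\ge0,\ L_AQ=0\text{ for all }A\in\mathfrak a\}.$$

**Theorem 3.2.** *A strictly decreasing chain of nonzero fixed cones in $\mathrm{Sym}_n$ has at most $n$ members.*

### 3.1 Structure of a fixed cone

Take $Q_0\in\mathcal K(\mathfrak a)$ of maximal rank, and let $W$ be its range. The cone is closed under addition, so $W$ contains the range of each of its elements. The identity $AQ_0=-Q_0A^T$ shows that $W$ is $\mathfrak a$-invariant.

In a basis where $Q_0=\operatorname{diag}(I,0)$, the restrictions $A|_W$ are skew-symmetric, and $\mathcal K(\mathfrak a)$ consists of the nonnegative symmetric operators on $W$ that commute with them. Thus
$$W=\bigoplus_aV_a^{\oplus m_a},$$
where the $V_a$ are pairwise nonisomorphic irreducible $\mathfrak a$-modules.

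The commutant of an irreducible module $V$ is $\mathbb R$, $\mathbb C$ or $\mathbb H$. Its real dimension $\delta(V)$ divides $\dim V$. Counting Hermitian matrices over these division algebras, we find
$$\dim\operatorname{span}\mathcal K(\mathfrak a)=\sum_a\left(m_a+\delta(V_a)\binom{m_a}2\right).\tag{3.3}$$
A fixed cone is the set of all nonnegative matrices in its span. Hence two nested fixed cones of the same dimension coincide.

Since the action is skew-symmetric, all one-dimensional modules are isomorphic, and an irreducible two-dimensional module has $\delta=2$. Define the *weight* of an irreducible module by
$$w(V)=\begin{cases}\dim V&\text{if }\dim V\le2,\\ 2+\log_2\delta(V)&\text{if }\dim V\ge3.\end{cases}$$
Then $\min(\dim V,2)\le w(V)\le\min(\dim V,4)$.

**Lemma 3.4.** *Let $\mathfrak a\subset\tilde{\mathfrak a}$, and let $V$ be an irreducible $\tilde{\mathfrak a}$-module with skew-symmetric action. Decompose it into irreducible $\mathfrak a$-modules, $V=U_1\oplus\dots\oplus U_r$. Then $w(V)\le\sum_jw(U_j)$. If $r=1$ and equality holds, then $\delta(V)=\delta(U_1)$.*

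*Proof.* If $r=1$, the commutant of $\tilde{\mathfrak a}$ is contained in that of $\mathfrak a$, and both claims follow.

Let $r\ge2$. We have $\sum_j\min(\dim U_j,2)\ge\min(\dim V,4)$, except when $r=2$, one summand is a line, and the other has dimension at least $3$. In that case the line is an isotypic component for $\mathfrak a$, so it is preserved by the commutant of $\tilde{\mathfrak a}$. Hence $\delta(V)=1$ and $w(V)=2$. ∎

### 3.2 Length of chains

*Proof of Theorem 3.2.* For a nonzero fixed cone, define
$$\phi(\mathfrak a)=\sum_a\big(1+(m_a-1)w(V_a)\big).$$
In other words, list the irreducible summands of $W$ in any order. Charge $1$ for the first summand of each isomorphism class, and charge every later summand its weight. The total charge is $\phi(\mathfrak a)$, and $1\le\phi(\mathfrak a)\le\dim W\le n$.

Since $\mathcal K(\mathfrak a\cup\mathfrak a')=\mathcal K(\mathfrak a)\cap\mathcal K(\mathfrak a')$, we may assume that the sets defining the chain increase. So let $\mathfrak a\subset\tilde{\mathfrak a}$, with corresponding spaces $W\supset\tilde W$. It suffices to prove that $\phi(\mathfrak a)\ge\phi(\tilde{\mathfrak a})$, with equality only if the cones coincide.

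List the $\tilde{\mathfrak a}$-summands of $\tilde W$, starting with one representative of each class. Split each of them into irreducible $\mathfrak a$-modules, and append the summands of an $\mathfrak a$-invariant complement of $\tilde W$ in $W$. We compute $\phi(\mathfrak a)$ from this list.

The pieces of a representative cost at least $1$. The pieces of a repeated summand $V$ are all repeated, so by Lemma 3.4 they cost at least $w(V)$. Each appended summand costs at least $1$. This proves the inequality.

Suppose that equality holds. Then $W=\tilde W$, and each representative costs exactly $1$, so it stays irreducible. Two representatives cannot become isomorphic: they are not both lines, so the second would cost at least $2$. Finally, by Lemma 3.4, $\delta$ is unchanged for every class of multiplicity at least $2$. By (3.3) the two cones have the same dimension, so they coincide. ∎

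## 4 Selection of $n$ modes

Fix a nonprincipal ultrafilter on $\mathbb N$. In this section we work with sequences and suppress their index. Limits and the symbols $O$, $o$ are taken along the ultrafilter. Thus every bounded sequence $M$ has a limit $\bar M$, and every sequence of subspaces $E$ of fixed dimension has a limit $\bar E$. We call $M$ a *lift* of $\bar M$. For sequences $a\ge0$ and $b>0$, either $a=o(b)$ or $b=O(a)$.

Let $S$ be a sequence of compact subsets of $\mathfrak{sl}_n(\mathbb R)$ such that
$$\max_{A\in S}\|A+A^T\|=O(1).\tag{4.1}$$
The skew-symmetric parts are not assumed bounded. We write $A\in S$ for a sequence of modes. An estimate valid for all such sequences is uniform in $A$, since we can choose the worst mode at each index.

### 4.1 Approximately fixed cones

Let $J$ be a family of sequences of modes, and let $\tau\ge1$ be a sequence of numbers. Define the convex cone
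$$\mathcal K_\tau(J)=\{\bar Q\ge0\mid Q\in\mathrm{Sym}_n,\ Q=O(1),\ L_AQ=o(\tau)\text{ for all }A\in J\}.$$
We will use twice the following observation. If $M'$ is bounded with invertible limit and $M''=o(1)$, then
$$ZM'-M''Z=o(\tau)\quad\Longrightarrow\quad Z=o(\tau).\tag{4.2}$$
Indeed, the norm of $ZM'-M''Z$ is at least a constant multiple of $\|Z\|$.

**Lemma 4.3.** *Let $\bar Q\in\mathcal K_\tau(J)$ have rank $d\ge1$. After a change of basis $g$ with $g,g^{-1}=O(1)$, we have $\bar Q=\operatorname{diag}(I_d,0)$, and every $A\in J$ has the form*
$$A=\begin{pmatrix}K_A+o(\tau)&O(\tau)\\ o(\tau)&A_{22}\end{pmatrix},\qquad A_{22}+A_{22}^T=O(1),\tag{4.4}$$
*where $K_A$ is the skew-symmetric part of the upper left block.*

*Proof.* Take a lift $Q$ as in the definition of the cone. An orthogonal change of basis preserves (4.1) and gives $Q=\operatorname{diag}(Q',Q'')$, with $\bar Q'>0$ and $Q''=o(1)$.

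By (4.1), $A_{12}^T=-A_{21}+O(1)$. So the lower left block of $L_AQ$ equals $A_{21}Q'-Q''A_{21}+o(1)$. From (4.2) we get $A_{21}=o(\tau)$, and hence $A_{12}=O(\tau)$. The upper left block gives $A_{11}Q'+Q'A_{11}^T=o(\tau)$. It remains to change basis by $\operatorname{diag}(Q'^{1/2},I)$. ∎

**Proposition 4.5.** *Every $\mathcal K_\tau(J)$ is a fixed cone.*

*Proof.* The zero cone is $\mathcal K(\{I\})$. Otherwise, apply Lemma 4.3 to an element of maximal rank $d$. We work in the new basis, since $\bar g$ maps fixed cones to fixed cones.

Every element of the cone is now supported in the upper left block, so the other blocks of its lifts are $o(1)$. For such a lift $Q$, the upper left block of $L_AQ$ is $[K_A,Q_{11}]+o(\tau)$, by (4.4). Conversely, if $q$ is bounded and symmetric and $[K_A,q]=o(\tau)$, then $L_A\operatorname{diag}(q,0)=o(\tau)$. Therefore
$$\mathcal K_\tau(J)=\{\operatorname{diag}(q,0)\mid q\in\mathcal C,\ q=q^T\ge0\},$$
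where
$$\mathcal C=\{\bar M\mid M\in\mathfrak{gl}_d(\mathbb R),\ M=O(1),\ [K_A,M]=o(\tau)\text{ for all }A\in J\}.$$

The set $\mathcal C$ is a unital associative algebra closed under transposition. Let $\mathcal B$ be its commutant. By the double commutant theorem, $\mathcal C$ is the commutant of $\mathcal B$. Moreover, $\mathcal B$ is a direct sum of algebras $M_r(\mathbb D)$, with $\mathbb D\in\{\mathbb R,\mathbb C,\mathbb H\}$, on which transposition acts as the conjugate transpose. We claim that $\mathcal B$ is generated by $I$ and its skew-symmetric elements.

Take a $\mathcal B$-invariant subspace of $\mathbb R^d$. The orthogonal projection onto it lies in $\mathcal C$, so it has a symmetric lift $M$ with $[K_A,M]=o(\tau)$. Let $U$ be the spectral subspace of $M$ for the eigenvalues tending to $1$. Then $\bar U$ is the given subspace. By (4.2), each $K_A$ is block diagonal on $U\oplus U^\perp$, up to $o(\tau)$. This has two consequences.

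- If $U$ is spanned by a unit vector $v$, then $K_Av=o(\tau)$. For two such vectors we get $\bar v\bar v'^T\in\mathcal C$. So all one-dimensional $\mathcal B$-submodules are isomorphic, and $\mathcal B$ has at most one summand $\mathbb R$.
- If $\dim U=2$, the rotation of $U$ by $\pi/2$, extended by zero, commutes with $K_A$ up to $o(\tau)$. Its limit lies in $\mathcal C$. So $\mathcal B$ has no summand $M_2(\mathbb R)$.

Every other $M_r(\mathbb D)$ is generated by its skew elements, without using the identity. For $\mathbb D=\mathbb R$ and $r\ge3$, use $(E_{ij}-E_{ji})(E_{jk}-E_{kj})=E_{ik}$ with $i,j,k$ distinct. For $\mathbb D\ne\mathbb R$, use the imaginary multiples of $E_{jj}$ together with $E_{jk}-E_{kj}$. The identity then supplies the possible summand $\mathbb R$, which proves the claim.

Now let $\mathfrak a=\{\operatorname{diag}(K,I)\mid K\in\mathcal B,\ K^T=-K\}$. The element $\operatorname{diag}(0,I)$ forces every member of $\mathcal K(\mathfrak a)$ to have the form $\operatorname{diag}(q,0)$. By the claim, the remaining conditions say that $q\in\mathcal C$. Thus $\mathcal K(\mathfrak a)=\mathcal K_\tau(J)$. ∎

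### 4.2 Choice of the modes

**Proposition 4.6.** *Under (4.1), there is a family $J$ of at most $n$ sequences of modes such that $\mathcal K_1(J)=\mathcal K_1(S)$.*

*Proof.* We choose the modes one at a time, as in elimination with pivoting, and attach a nonzero fixed cone to each of them. Write $|Q|_J=\max_{A\in J}\|L_AQ\|$, with $|Q|_\emptyset=0$.

*Unbounded scales.* Start with $E_0=\mathrm{Sym}_n$ and $J_0=\emptyset$. Given $E_s$ and $J_s$, put
$$\tau_s=\max_{A\in S}\big\|L_A|_{E_s}\big\|.$$
If $\tau_s=O(1)$, stop. Otherwise choose $A_s\in S$ with $\tau_s=O(\|L_{A_s}|_{E_s}\|)$, taking it from $J_s$ whenever possible. Let $v_s\in E_s$ be a unit vector at which this operator norm is attained, and set
$$J_{s+1}=J_s\cup\{A_s\},\qquad E_{s+1}=E_s\cap v_s^\perp.$$
The dimension of $E_s$ drops at each step, so the process stops at some $s_*$. Also $\tau_0\ge\tau_1\ge\cdots$.

Since $v_r$ is a singular vector, $L_{A_r}v_r$ is orthogonal to $L_{A_r}E_{r+1}$. Hence, for $Q\in\mathrm{Sym}_n$ and $c_t=\langle Q,v_t\rangle$,
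$$|c_r|\,\|L_{A_r}v_r\|\le\|L_{A_r}Q\|+\sum_{t<r}\tau_t|c_t|.$$
By induction,
$$\sum_{t<s}\tau_t|c_t|=O(|Q|_{J_s}),\qquad s\le s_*.\tag{4.7}$$
As $\tau_{s_*}=O(1)$, it follows that
$$\|L_AQ\|=O\big(|Q|_{J_{s_*}}+\|Q\|\big)\qquad\text{for all }A\in S.\tag{4.8}$$

Suppose that a new mode is added at step $s$. We attach to it the cone $\mathcal K_{\tau_s}(J_s)$, and we claim that
$$\mathcal K_{\tau_s}(J_s)=\{Q\in\bar E_s\mid Q\ge0\}.$$
The inclusion $\supset$ holds because every $A\in J_s$ satisfies $\|L_A|_{E_s}\|=o(\tau_s)$. The inclusion $\subset$ follows from (4.7), since $\tau_t\ge\tau_s$ for $t<s$.

By (4.1) and $\tau_s\to\infty$, this cone contains $I$, so it spans $\bar E_s$. The cones attached so far therefore decrease strictly. By (4.7), $\mathcal K_1(J_{s_*})\subset\bar E_{s_*}$, so $\mathcal K_1(J_{s_*})$ is strictly contained in all of them.

*The bounded scale.* Start with $J=J_{s_*}$. If $\mathcal K_1(J)\ne\mathcal K_1(S)$, take $\bar Q\in\mathcal K_1(J)\setminus\mathcal K_1(S)$ and a lift $Q$ with $|Q|_J=o(1)$. There is $A\in S$ such that $L_AQ$ is not $o(1)$.

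For any other lift $Q'$ with $|Q'|_J=o(1)$, estimate (4.8) gives $L_A(Q-Q')=o(1)$. Hence $\bar Q\notin\mathcal K_1(J\cup\{A\})$. Attach the nonzero cone $\mathcal K_1(J)$ to $A$, add $A$ to $J$, and repeat.

The cones attached in the two stages form a single strictly decreasing chain. By Proposition 4.5 and Theorem 3.2, at most $n$ modes are added in total. ∎

### 4.3 Induction on the dimension

We now prove that $R(n,n)<\infty$. Let $n\ge2$ be the least dimension in which this fails. After rescaling, there is a sequence $S$ with
$$\ell(S)=1,\qquad\ell_n(S)=o(1).$$
By (2.3), a change of basis gives (4.1).

Take $J$ from Proposition 4.6. If $J\neq\emptyset$, then $\ell(J)=o(1)$, and (2.3) provides $Q>0$ with $\|Q\|=1$ and $|Q|_J=o(1)$. If $J=\emptyset$, any $Q>0$ of norm $1$ will do. Thus $\mathcal K_1(S)=\mathcal K_1(J)\ne\{0\}$.

By Lemma 4.3, all modes of $S$ can be put in the form (4.4) with $\tau=1$ and $d\ge1$. Let $\varepsilon=o(1)$ be a positive uniform bound for the lower left blocks. A further diagonal conjugation divides these blocks by $\sqrt\varepsilon$ and multiplies the upper right blocks by $\sqrt\varepsilon$. Also $\operatorname{tr}A_{22}=o(1)$. So a conjugate of $S$ is at Hausdorff distance $o(1)$ from
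$$S^0=\{\operatorname{diag}(K_A,A')\mid A\in S\},$$
where $A'$ is the traceless part of $A_{22}$. Both sets have bounded symmetric parts. Lemma A.3 gives $\ell(S^0)\to1$ and $\ell_n(S^0)\to0$.

If $n-d\le1$, then $S^0$ consists of skew-symmetric matrices, a contradiction. Otherwise, the skew-symmetric blocks contribute no growth, so $S'=\{A'\mid A\in S\}\subset\mathfrak{sl}_{n-d}(\mathbb R)$ satisfies
$$\ell(S')\to1,\qquad\ell_{n-d}(S')\le\ell_n(S')\to0.$$
This contradicts the minimality of $n$. Hence $R(n,k)\le R(n,n)<\infty$ for all $k\ge n$.

## 5 Planar systems

Here $S$ is a fixed compact subset of $\mathfrak{sl}_2(\mathbb R)$. The upper bound in point 2 rests on two lemmas.

**Lemma 5.1.** *If $\ell_2(S)<\lambda<\ell(S)$, there are $A,B\in S$ and a basis in which*
$$A=\begin{pmatrix}p&-\beta\\ \alpha&-p\end{pmatrix},\qquad B=\begin{pmatrix}-q&-\beta'\\ \alpha'&q\end{pmatrix},\qquad p,q\ge\lambda,\quad\alpha,\beta'>0.\tag{5.2}$$

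**Lemma 5.3.** *If (5.2) holds with $\lambda>0$, then $\ell(A,B)\ge2\lambda/\pi$.*

If $\ell_2(S)<\ell(S)$, we apply both lemmas and let $\lambda\to\ell(S)$. This gives $R(2,2)\le\pi/2$. It remains to prove the lemmas.

### 5.1 Choice of a pair

The proof combines the usual polar description of planar systems with Auerbach's choice of a basis of maximal determinant.

*Proof of Lemma 5.1.* Put $e_\theta=(\cos\theta,\sin\theta)$ and $e_\theta'=(-\sin\theta,\cos\theta)$, and write $Ae_\theta=r_A(\theta)e_\theta+f_A(\theta)e'_\theta$. The function
$$h(\theta,s)=\max_{A\in S}\big(r_A(\theta)-sf_A(\theta)\big)$$
is continuous, $\pi$-periodic in $\theta$, and convex in $s$.

Fix $\theta$. The convex hull of the points $(f_A(\theta),r_A(\theta))$ misses the half-line $\{0\}\times[\lambda,\infty)$. Otherwise its highest point on this half-line would be a boundary point, hence a convex combination of two of the points. The corresponding combination of two modes would have an eigenvalue at least $\lambda$, contrary to $\ell_2(S)<\lambda$.

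The hull is compact, so a nonvertical line separates it strictly from the half-line. Thus $h(\theta,s)<\lambda$ for some $s$. A partition of unity gives a continuous $\pi$-periodic function $s_0$ and $\varepsilon>0$ with $h(\theta,s_0(\theta))\le\lambda-\varepsilon$.

Call a continuous $\pi$-periodic function $s$ *admissible* if $h(\theta,s(\theta))\le\lambda$ for all $\theta$. Its mean cannot vanish. If it did, then $V(\rho e_\theta)=\rho\exp(-\int_0^\theta s)$ would be well defined and would satisfy $\frac d{dt}\ln V\le\lambda$ along (1.1), contrary to $\ell(S)>\lambda$. Admissible functions form a convex set, so their means all have the same sign. Conjugation by a reflection reverses this sign, so we may assume that it is positive.

For $c>0$, let $s_c(\theta)$ be the least $s\ge s_0(\theta)-c$ with $h(\theta,s)\le\lambda$. Then $s_c<s_0$. The function $s_c$ is lower semicontinuous because $h$ is continuous. It is upper semicontinuous because $h(\theta,s)<\lambda$ for $s_c(\theta)<s\le s_0(\theta)$. So $s_c$ is admissible and has positive mean.

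Suppose that $f_A(\theta_0)\le0$ for some $\theta_0$ and all $A\in S$. Then $f_A(\theta)\le C|\theta-\theta_0|$, and hence
$$s_c(\theta)\le s_0(\theta)-\min\Big(c,\frac\varepsilon{C|\theta-\theta_0|}\Big).$$
The mean of $s_c$ would tend to $-\infty$ as $c\to\infty$, which is impossible.

Therefore $\max_Af_A$ is bounded below by a positive constant, and $h(\theta,s)\to+\infty$ uniformly as $s\to-\infty$. For large $c$ we then have $h(\theta,s_c(\theta))=\lambda$ for all $\theta$. A mode attaining this maximum has $f_A(\theta)>0$, since $r_A-s_cf_A>r_A-s_0f_A$.

Subtract from $s_c$ its mean, and call the result $s$. The curve $\gamma(\theta)=\exp(\int_0^\theta s)\,e_\theta$ is closed and $C^1$, with $\det(\gamma,\gamma')>0$. Since $s<s_c$, for each $\theta$ some $A\in S$ satisfies
$$A\gamma=(r_A-sf_A)\gamma+f_A\gamma',\qquad r_A-sf_A\ge\lambda,\quad f_A>0.$$
Choose $x=\gamma(\theta_1)$ and $y=\gamma(\theta_2)$ maximizing $\det(x,y)$. Then $\gamma'(\theta_1)$ is a positive multiple of $y$, and $\gamma'(\theta_2)$ is a positive multiple of $-x$. In the basis $(x,y)$, the modes chosen at $\theta_1$ and $\theta_2$ have the form (5.2). ∎

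### 5.2 A bang-bang periodic control

Put $\mu=2/\pi$. The switching times come from the following inequality.

**Lemma 5.4.** *Let $z>-\mu^2$, and let $\dot\sigma=c$, $\dot c=-z\sigma$, $\sigma(0)=0$, $c(0)=1$. There are $t>0$ and $\kappa\ge\mu t$ such that $\sqrt{1+z}\,\sigma(t)=\cosh\kappa$.*

*Proof.* Put $w=\sqrt{1+\mu^2+z}>1$, so that $\mu^2+zw^2=(1+z)(w^2-1)>0$. Define
$$t=\int_0^{w/\mu}\frac{d\xi}{1+z\xi^2},\qquad\kappa=\operatorname{artanh}\frac1w.$$
The ratio $\sigma/c$ solves $\dot\xi=1+z\xi^2$, so $\sigma(t)/c(t)=w/\mu$ and $c(t)>0$. Together with $c^2+z\sigma^2=1$, this gives
$$(1+z)\sigma(t)^2=\frac{w^2}{w^2-1}=\cosh^2\kappa.$$

It remains to show that $\Delta(z)=\kappa-\mu t$ is positive. Differentiation gives
$$2z\frac{d\kappa}{dz}=-\frac z{w(w^2-1)},\qquad t+2z\frac{dt}{dz}=\frac{\mu(w^2+z)}{w(1+z)(w^2-1)}.$$
Consequently
$$G(z):=\Delta+2z\Delta'=\operatorname{artanh}\frac1w-\frac w{w^2-\mu^2}=\sum_{j\ge1}\Big(\frac1{2j+1}-\mu^{2j}\Big)w^{-2j-1}.$$
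Since $\mu^2<0.41$, the coefficients with $j\ge2$ are positive. So $w^3G$ is strictly decreasing in $z$.

For $y\ge0$, consider
$$H(y)=y\Delta(y^2)=y\operatorname{artanh}\frac1w-\mu\arctan\frac{yw}\mu.$$
We have $H'(y)=G(y^2)$, $H(0)=0$ and $H(\infty)=1-\mu\pi/2=0$. Hence $G$ vanishes at some $z_0>0$, is positive on $(-\mu^2,z_0)$, and is negative afterwards. It follows that $H>0$ on $(0,\infty)$, which settles the case $z>0$. For $z\le0$ we have $\Delta(z)=\int_0^1G(zu^2)\,du>0$. ∎

*Proof of Lemma 5.3.* Slowing down a mode does not increase the exponent, so $\ell(A,B)\ge\lambda\,\ell(A/p,B/q)$. We may therefore assume $p=q=\lambda=1$.

Put $z=\det A=\alpha\beta-1$ and $z'=\det B=\alpha'\beta'-1$. If one of these numbers is at most $-\mu^2$, the corresponding mode has an eigenvalue at least $\mu$, and we are done. Otherwise $\alpha,\beta,\alpha',\beta'$ are all positive. With $\omega=\sqrt{1+z}$ and $\omega'=\sqrt{1+z'}$,
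$$-\tfrac12\operatorname{tr}(AB)=1+\tfrac12(\alpha\beta'+\alpha'\beta)\ge1+\omega\omega'.$$

Take $t,\kappa$ and $t',\kappa'$ from Lemma 5.4, applied to $z$ and $z'$. As in [2, §4.4], write $e^{tA}=cI+\sigma A$ and $e^{t'B}=c'I+\sigma'B$. Then $\omega\sigma=\cosh\kappa$ and $\sigma^2-c^2=\sinh^2\kappa$, and likewise for the primed quantities. The reverse Cauchy–Schwarz inequality gives $\sigma\sigma'-cc'\ge\sinh\kappa\sinh\kappa'$. Hence
$$-\tfrac12\operatorname{tr}(e^{tA}e^{t'B})\ge\omega\omega'\sigma\sigma'+\sigma\sigma'-cc'\ge\cosh(\kappa+\kappa').$$
So $e^{tA}e^{t'B}$ has spectral radius at least $e^{\kappa+\kappa'}\ge e^{\mu(t+t')}$. Periodic repetition gives $\ell(A,B)\ge\mu$. ∎

**Remark 5.5.** We have not used the closed formula of [2, Theorem 1.4]. In the version of December 2023, its third case underestimates $\ell(A,B)$, because products with negative trace also produce growth. For example, let $\operatorname{tr}A^2=\operatorname{tr}B^2=-2$ and $\operatorname{tr}(AB)=-2\gamma<-2$. Switching at intervals $\pi/2$ gives the exponent $\frac1\pi\operatorname{arcosh}\gamma$, which is twice the value stated there.

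## 6 Discussion of examples

### 6.1 Fewer than $n$ modes

Take the cycle $S=\{E_{12},E_{23},\dots,E_{n1}\}$, which is also the standard example in discrete time [10]. Every proper subset becomes strictly triangular after a permutation of the basis, so $\ell_{n-1}(S)=0$. The average of the modes has eigenvalue $1/n$, so $\ell(S)\ge1/n$. This completes the proof of point 1.

### 6.2 Fast rotations

Let $K$ be skew-symmetric, and let $\mathbb T$ be the closure of $\{e^{tK}\mid t\in\mathbb R\}$, with Haar probability measure $dg$. Let $\mathcal P$ be a compact set of symmetric traceless matrices, and put $S_N=NK+\mathcal P$.

**Lemma 6.1.** *We have $\limsup_{N\to\infty}\ell_k(S_N)\le M$, where*
$$M=\sup_{P_1,\dots,P_k\in\mathcal P}\ \sup_{|x|=1}\ \int_{\mathbb T}\max_i\langle P_igx,gx\rangle\,dg.$$

*Proof.* The functions $h(x)=\max_i\langle P_ix,x\rangle$ are uniformly bounded and uniformly Lipschitz on the unit sphere. Given $\varepsilon>0$, equidistribution in $\mathbb T$ therefore provides $T$ such that
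$$\frac1T\int_0^Th(e^{tK}x)\,dt\le M+\varepsilon$$
for all such $h$ and all unit vectors $x$.

Let $y\ne0$ be a trajectory with modes $NK+P_i$, and put $x=y/|y|$. Then $\frac d{dt}\ln|y|\le h(x)$ and $\dot x=NKx+O(1)$. Thus
$$x(t_0+t)=e^{NtK}x(t_0)+O(T/N),\qquad0\le t\le T/N.$$
Summing over consecutive intervals, we obtain $\ell_k(S_N)\le M+\varepsilon+O(T/N)$. ∎

*The plane.* Let $K=E_{21}-E_{12}$, and let $\mathcal P$ be the set of all orthogonal reflections. Using at each instant the reflection that fixes the current vector, we get $\ell(S_N)\ge1$.

Here $\langle P_ie_\theta,e_\theta\rangle=\cos(2\theta-\varphi_i)$. If $a_1,\dots,a_k$ are the gaps between the points $\varphi_i$ on the circle, the integral in Lemma 6.1 equals $\frac1\pi\sum_i\sin(a_i/2)$. By concavity, $M\le\frac k\pi\sin\frac\pi k$. So
$$R(2,k)\ge\frac{\pi}{k\sin(\pi/k)},\qquad k\ge2.$$
The case $k=2$ completes the proof of point 2. We do not know whether equality holds for $k\ge3$.

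*High dimension.* Let $n=2m$, and identify $\mathbb R^n$ with $\mathbb C^m$. Take $K=\operatorname{diag}(i\omega_1,\dots,i\omega_m)$ with rationally independent frequencies, so that $\mathbb T$ is the full diagonal torus. Let $\mathcal P$ consist of the real operators
$$P_vx=\langle v,x\rangle v-\frac xn,\qquad|v_1|=\dots=|v_m|=m^{-1/2}.$$
The control $v(t)=e^{NtK}v(0)$ has the trajectory $e^{(1-1/n)t}v(t)$. Hence $\ell(S_N)\ge(n-1)/n$.

Fix $v$ and a unit vector $x$. For $g$ uniform in $\mathbb T$, the variable $Z=\langle v,gx\rangle$ is distributed as $\sum_ja_j\cos\theta_j$, with independent uniform phases and $\sum_ja_j^2=2/n$. Comparison of power series gives $\mathbb E\,e^{s\cos\theta}\le e^{s^2/4}$, so $\mathbb E\,e^{sZ}\le e^{s^2/(2n)}$. If $\zeta$ is an independent standard Gaussian variable, then
$$\mathbb E\,e^{nZ^2/4}=\mathbb E\,e^{\zeta Z\sqrt{n/2}}\le\mathbb E\,e^{\zeta^2/4}=\sqrt2.$$
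For any $k$ such variables, Jensen's inequality gives $\mathbb E\max_iZ_i^2\le\frac4n\ln(\sqrt2\,k)$. Consequently
$$M\le\frac{4\ln k+2\ln2-1}n\le\frac{1+4\ln k}n.$$
Thus $R(n,k)\ge(n-1)/(1+4\ln k)$ for even $n$. For odd $n$, add a zero row and column to the example in dimension $n-1$. Together with Proposition 2.4, this proves point 3.

### 6.3 Semisimple Lie algebras

*Proof of Corollary 1.5.* The property in question does not depend on the faithful representation $\Psi$ of $\mathfrak g$. Indeed, write the solution on the simply connected group in Cartan form, $X=k\exp P$. For a suitable scalar product, $\ln\|\Psi(X)\|$ is the largest eigenvalue of the symmetric traceless matrix $\Psi(P)$. This number is comparable to $|P|$, with constants depending only on $\Psi$.

Suppose that all noncompact simple ideals are copies of $\mathfrak{sl}_2(\mathbb R)$. Take the direct sum of their standard representations and a faithful orthogonal representation of the compact part. The exponent is the maximum over the blocks, so point 2 of the Main Theorem gives the estimate.

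Every other noncompact simple real Lie algebra contains $\mathfrak{sl}_3(\mathbb R)$, $\mathfrak{so}(3,1)\cong\mathfrak{sl}_2(\mathbb C)$, or $\mathfrak{su}(2,1)$. In real rank one, this is seen from the list $\mathfrak{so}(m,1)$, $\mathfrak{su}(m,1)$, $\mathfrak{sp}(m,1)$, $\mathfrak f_{4(-20)}$. In higher rank there is a split simple subalgebra of the same real rank [9, Théorème 7.2]. It contains $\mathfrak{sl}_3(\mathbb R)$, $\mathfrak{so}(3,2)$ or split $\mathfrak g_2$, and the last two contain $\mathfrak{so}(3,1)$ and $\mathfrak{sl}_3(\mathbb R)$ respectively.

So it suffices to find a triple with $\ell_2=0<\ell$ in each of these three algebras. For $\mathfrak{sl}_3(\mathbb R)$, use Subsection 6.1.

In $\mathfrak{sl}_2(\mathbb C)$, take
$$A_1=i\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad A_2=i\begin{pmatrix}1&-2\\0&-1\end{pmatrix},\qquad A_3=i\begin{pmatrix}1&0\\2&-1\end{pmatrix}.$$
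Each pair has a common eigenvector and all eigenvalues are imaginary, so $\ell_2=0$. But $e^{\pi A_j/2}=A_j$ and $|\operatorname{tr}(A_1A_2A_3)|=4>2$, so $\ell>0$.

For $\mathfrak{su}(2,1)$, give $\mathbb C^3$ the Hermitian form whose Gram matrix in a basis $v_1,v_2,v_3$ has diagonal entries $1$ and all other entries $-2/3$. Its signature is $(2,1)$. Let $\Pi_j$ be the orthogonal projection onto $\mathbb Cv_j$, and put $A_j=i(\Pi_j-\frac13I)$. Each pair preserves a positive definite plane and its orthogonal line, so $\ell_2=0$. On the other hand, $e^{\pi A_j}=e^{-i\pi/3}(I-2\Pi_j)$, and
$$\operatorname{tr}\prod_{j=1}^3(I-2\Pi_j)=3-6+12\cdot\frac49+8\cdot\frac8{27}=\frac{127}{27}>3.$$
Hence $\ell>0$. ∎

## A Joint spectral radius and continuity

For a nonempty compact set $\Sigma$ of matrices, let $\Sigma^j$ be the set of products of length $j$. The joint spectral radius is $\hat\rho(\Sigma)=\lim_j\max_{M\in\Sigma^j}\|M\|^{1/j}$. We write $\rho(M)$ for the ordinary spectral radius.

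**Theorem A.1 (Berger–Wang [6]; see also [10]).** *We have*
$$\hat\rho(\Sigma)=\inf_j\max_{M\in\Sigma^j}\|M\|^{1/j}=\sup_j\max_{M\in\Sigma^j}\rho(M)^{1/j}.$$
*In particular, $\hat\rho$ is continuous in the Hausdorff metric.*

Let $\Sigma_S$ be the closure of the set of matrices $X(1)$ generated by (1.1). The first formula bounds every trajectory, and the second is approached by periodic controls. Therefore
$$\ell(S)=\ln\hat\rho(\Sigma_S).\tag{A.2}$$
In particular, $\ell$ is unchanged when all modes are transposed. It is also unchanged when $S$ is replaced by its convex hull, by the relaxation theorem [3, Theorem 8.2].

For $\lambda>\ell(S)$, formula (A.2) shows that $\|x\|_\lambda=\sup_{t\ge0,\,A(\cdot)}e^{-\lambda t}|X(t)x|$ is finite. It is a norm, and it satisfies $\|e^{tA}x\|_\lambda\le e^{\lambda t}\|x\|_\lambda$ for $A\in S$ and $t\ge0$. Since $\lambda>0$, this inequality persists when the modes are multiplied by numbers in $(0,1]$. So slowing down modes does not increase $\ell$.

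The last statement is uniform even when the skew-symmetric parts of the modes are unbounded.

**Lemma A.3.** *Given $n$ and $C,\varepsilon>0$, there is $\delta>0$ with the following property. Let $S,S'\subset\mathfrak{sl}_n(\mathbb R)$ be compact sets at Hausdorff distance at most $\delta$, and suppose that $\|A+A^T\|\le2C$ on $S\cup S'$. Then $|\ell(S)-\ell(S')|\le\varepsilon$ and $|\ell_k(S)-\ell_k(S')|\le\varepsilon$ for all $k$.*

*Proof.* For both systems, propagators over a time $t$ have operator norm at most $e^{Ct}$. Piecewise constant controls give dense subsets of $\Sigma_S$ and $\Sigma_{S'}$. Variation of constants therefore shows that these two sets are at Hausdorff distance at most $e^C\delta$.

The nonempty compact subsets of the ball of radius $e^C$ form a compact metric space, on which $\hat\rho$ is uniformly continuous. Both joint spectral radii are at least $1$, so (A.2) gives the first claim. The second follows by applying the first to subsets with at most $k$ elements. ∎

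## References

[1] A. A. Agrachev, D. Liberzon, *Lie-algebraic stability criteria for switched systems*, SIAM J. Control Optim. 40 (2001), 253–269.

[2] A. A. Agrachev, M. Motta, *Lyapunov exponents of linear switched systems*, arXiv:2312.11317 (2023).

[3] A. A. Agrachev, Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, 2004.

[4] M. Balde, U. Boscain, P. Mason, *A note on stability conditions for planar switched systems*, Internat. J. Control 82 (2009), 1882–1888.

[5] A. Barvinok, *Approximating a norm by a polynomial*, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1807, Springer, 2003, 20–26.

[6] M. A. Berger, Y. Wang, *Bounded semigroups of matrices*, Linear Algebra Appl. 166 (1992), 21–27.

[7] Y. Blumenthal, U. First, *Irredundant generating sets for matrix algebras*, arXiv:2503.19387 (2025).

[8] J. Bochi, *Inequalities for numerical invariants of sets of matrices*, Linear Algebra Appl. 368 (2003), 71–81.

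[9] A. Borel, J. Tits, *Groupes réductifs*, Publ. Math. IHÉS 27 (1965), 55–150.

[10] E. Breuillard, *On the joint spectral radius*, arXiv:2103.09089 (2021).

[11] T. J. Laffey, *A structure theorem for some matrix algebras*, Linear Algebra Appl. 162–164 (1992), 205–215.

[12] V. S. Matveev, M. Troyanov, *The Binet–Legendre metric in Finsler geometry*, Geom. Topol. 16 (2012), 2135–2170.

[13] I. D. Morris, *Stability with respect to periodic switching laws does not imply global stability under arbitrary switching*, arXiv:2510.08074 (2025).

[14] V. Yu. Protasov, A. Musaeva, *Second-order linear switching systems with arbitrary control sets: stability and invariant norms*, preprint (2024).

[15] R. N. Shorten, K. S. Narendra, *Necessary and sufficient conditions for the existence of a common quadratic Lyapunov function for a finite number of stable second order linear time-invariant systems*, Internat. J. Adapt. Control Signal Process. 16 (2002), 709–728.
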